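# The Hardest Null and the Exact Risk in Hypergraph Global Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test a given degree-corrected mixed-membership hypergraph model against all models with one community. Jin, Ke and Liang asked which null is hardest to separate from a given alternative. They proposed a Region of Impossibility of the form $\ell\to0$, where $\ell$ is a signal-to-noise ratio, but their construction first rescales the alternative. We treat the alternative as given. For non-uniform hypergraphs with severe degree heterogeneity, we find a least favorable prior on the null and show that the optimal risk in this region is $2\bar\Phi(\sigma/2)+o(1)$ for an explicit $\sigma$. The formula holds for Poisson hyperedges at every density and for sparse Bernoulli hyperedges. For Bernoulli hyperedges at every density, $\sigma$ locates the detection boundary up to a constant factor in the density. Much of the proposed Region of Impossibility turns out to be testable: for generic alternatives with comparable degrees, the boundary is $\ell\asymp n^{-1/3}$ rather than $\ell\asymp1$. We also find the boundary for these alternatives when their degree parameters are unknown.

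## 1 Introduction

Global testing asks whether a network or hypergraph has more than one community. When degrees are heterogeneous, the null has a free parameter for each node. A lower bound then requires finding the null that best imitates the alternative.

Fix $K,M\ge2$. For each order $m$ in a fixed subset of $\{2,\dots,M\}$, we observe an $m$-uniform hypergraph, called a *layer*, on the same $n$ nodes. The memberships $\Pi=(\pi_1,\dots,\pi_n)$ are iid from a law $F$ on the probability simplex of $\mathbb R^K$, with mean $h$. Each layer has its own positive vector $\theta\in\mathbb R^n$ and its own symmetric nonnegative order-$m$ tensor $\mathcal P$ of dimension $K$. We add a subscript $m$ only when several layers appear together. Given $\Pi$, the sets $e=\{i_1,\dots,i_m\}$ are hyperedges independently, with probabilities

$$\mathcal Q_e=\theta_e\,[\mathcal P;\pi_{i_1},\dots,\pi_{i_m}],\qquad \theta_e=\theta_{i_1}\cdots\theta_{i_m}.\tag{1.1}$$

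The bracket is the multilinear form defined by $\mathcal P$. This is the Degree-Corrected Mixed-Membership (DCMM) model with random memberships of [8]. The parameters $\theta,\mathcal P,F$ may vary with $n$. A *null* has $\mathcal Q_e=\theta^0_e$, with an arbitrary $\theta^0\in[0,1]^n$ in each layer.

**Definition 1.1.** *The risk of the alternative (1.1) is*
$$\mathcal R_n=\inf_\psi\Big\{\sup_{\theta^0}\mathbb P_{\theta^0}(\psi=1)+\mathbb P_1(\psi=0)\Big\},$$
*where $\psi$ ranges over all tests. In the Poisson version of the model, each ordered tuple $e\in[n]^m$ occurs $\mathrm{Poi}(\mathcal Q_e/m!)$ times, and $\theta^0\in[0,\infty)^n$. We write $\mathcal R_n^{\rm Poi}$ for its risk.*

Poisson hyperedge counts are standard for degree-corrected models [4, 10]. For each layer, put
$$\mu=\max_{k_1,\dots,k_m}|\mathcal P_{k_1\cdots k_m}-1|,\qquad \kappa=\|\theta\|_1^{m-2}\|\theta\|^2,\qquad \ell=\mu^2\kappa .$$
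If $\mathcal P$ is bounded with unit diagonal, then $\mu$ has the order of the second singular value of its matricization [8, Lemma E.6]. So $\ell$ is the signal-to-noise ratio of [8], up to constants. If the $\theta_i$ are comparable, $\kappa$ has the order of the average degree.

Jin, Ke and Liang [8], following the network case [9], call $\{\max_m\ell_m\to0\}$ the Region of Impossibility. Their aim is that every alternative in it be inseparable from some null. Their proof multiplies each $\theta_i$ *in the alternative* by a factor depending on $\pi_i$, so that expected degrees no longer depend on memberships. This proves their minimax bound. It does not determine $\mathcal R_n$ for the model one started from.

**Example 1** *(planted partition)*. Let each $\pi_i$ be a basis vector, let $h$ be fixed with positive entries, and let the $\theta_i$ be comparable. Let $\mathcal P$ equal $1$ on the diagonal and $1-\mu$ elsewhere. If the communities have equal sizes, no rescaling by community is needed, and $\mathcal R_n\to1$ whenever $\ell\to0$. For every other $h$, we show that $\mathcal R_n\to0$ throughout the range $n^{-1/3}\ll\ell\ll1$.

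The reason is that each degree carries a little information about the membership of its node. A null can reproduce the degrees. It cannot reproduce the resulting dependence between the degrees of adjacent nodes.

Earlier sharp results mostly use an Erdős–Rényi null [1, 12, 15] or assume that all communities have the same expected degree [6]. Against an Erdős–Rényi null, Cammarata and Ke [3] show that a degree-based test detects asymmetric network models at $\ell\gg n^{-1/2}$. That test is not valid for a degree-corrected null. Degree correlation is a classical descriptive statistic [13], and [7] develops neighbor-degree diagnostics. Dan [5] observes, in a two-sample problem, that three-edge paths respond to degree-preserving perturbations of an irregular model. Our lower bound compares two models that both have latent labels. Such comparisons have been studied for low-degree tests [14], whereas we need a bound for all tests.

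**Our contributions.**

- We find an asymptotically least favorable prior and the exact limiting risk in the region $\max_m\ell_m\to0$ (Theorems 2.1 and 2.2).
- We locate the boundary for Bernoulli hypergraphs at every density, using two explicit tests (Theorem 2.3).
- We derive the $n^{-1/3}$ boundary, and show that layers which are each undetectable can be detectable together (Section 3.1).
- We determine the price of not knowing $\theta$ (Theorem 3.2).

The proof conditions on the degrees and computes all moments of the likelihood ratio in the configuration model. A key step applies tensor scaling to half-edges. The use of scaling to estimate such sums comes from Barvinok and Samorodnitsky [2] and McCullagh [11]. We prove the version we need.

## 2 The Hardest Null and the Exact Risk

Throughout, $c,C$ are positive constants and $\bar\Phi$ is the standard normal tail function. We assume that, in every layer,
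$$\lambda_{\min}(\mathbb E[\pi_1\pi_1'])\ge c,\qquad \kappa\ge c,\qquad \theta_{\max}\le\tfrac13,\qquad \theta_{\max}=o(\|\theta\|),\qquad \ell\to0.\tag{2.1}$$
These conditions allow bounded degrees, dense hypergraphs and an unbounded ratio $\theta_{\max}/\theta_{\min}$. The bound $1/3$ is not needed in the Poisson model. We do not require a unit diagonal.

### 2.1 A least favorable prior

For each layer, define
$$\bar P=[\mathcal P;h,\dots,h],\quad \mathcal W=\mathcal P/\bar P,\quad b=[\mathcal W;\cdot,h,\dots,h],\quad \beta(x)=b'x,\quad \mathcal C=\mathcal W-b^{\otimes m},$$
$$p_i=\theta_i/\|\theta\|_1,\qquad N=\bar P\|\theta\|_1^m/m!,\qquad d_i=mNp_i.$$
Then $\beta=1+O(\mu)$ on the simplex, $b'h=1$, and
$$\mathcal C=O(\mu),\qquad[\mathcal C;\cdot,h,\dots,h]=0.\tag{2.2}$$

We leave the alternative unchanged and randomize the null. Draw $\pi_i$ iid from $F$, shared by all layers, and set
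$$\theta_i^0=\bar P^{1/m}\,\theta_i\,\beta(\pi_i).\tag{2.3}$$

To measure what the degrees reveal, consider the *one-node experiment*
$$\pi_i\sim F,\qquad D_{im}\mid\pi_i\sim\mathrm{Poi}\big(d_{im}\beta_m(\pi_i)\big)\ \text{ independently over }m.\tag{2.4}$$
Let $\nu_i$ be the posterior law of $\pi_i$, with mean $\hat\pi_i$ and second moment matrix $\Omega_i$. Let $\mathsf C$ be the $K\times K^{m-1}$ matricization of $\mathcal C$. For each layer, set
$$\Sigma=\sum_ip_i\,\mathbb E\Big[\frac{\hat\pi_i\hat\pi_i'}{\beta(\hat\pi_i)}\Big],\qquad H=\mathsf C\,\Sigma^{\otimes(m-1)}\mathsf C'.$$
With $G_i=\sum_md_{im}H_m$, define
$$\sigma^2=A+B,\qquad A=\sum_mN_m\,\mathrm{tr}(H_m\Sigma_m),\qquad B=\frac12\sum_i\mathbb E\,\mathrm{tr}\big[(G_i\Omega_i)^2\big].\tag{2.5}$$

The term $A$ measures dependence among the degrees within a hyperedge. The term $B$ measures excess variation, from node to node, in the degrees of the neighbors. Since $\mathrm{tr}[(G_i\Omega)^2]$ is convex in $\Omega$ and $\mathbb E\Omega_i\succeq cI$,
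$$B\asymp\sum_m\|d_m\|^2\|H_m\|^2.\tag{2.6}$$

**Theorem 2.1** (Exact risk). *Under (2.1),*
$$\mathcal R_n^{\rm Poi}=2\bar\Phi(\sigma/2)+o(1).$$
*The optimal sum of errors against the single mixture (2.3) is also $2\bar\Phi(\sigma/2)+o(1)$. Hence (2.3) is asymptotically least favorable.*

If $\beta\equiv1$ in every layer, then $\Sigma=hh'$ and $\sigma=0$. The rescaling in [8] moves an alternative to this special case.

### 2.2 Bernoulli hypergraphs

**Theorem 2.2** (Exact risk, sparse case). *Suppose (2.1) holds and*
$$\sum_m\mu_m\big(\kappa_m+\|\theta_m\|^{2m}\big)\to0.\tag{2.7}$$
*Then $\mathcal R_n=2\bar\Phi(\sigma/2)+o(1)$, and (2.3) is asymptotically least favorable.*

Condition (2.7) is automatic when the $\kappa_m$ are bounded. For comparable $\theta_i$ and $\ell\asymp n^{-1/3}$, it allows average degree $o(n^{1/9})$ if $m=2$, and $o(n^{1/3})$ if $m\ge3$.

Let $\sigma(\lambda)$ denote $\sigma$ computed with every $N_m$, and hence every $d_{im}$, multiplied by $\lambda$.

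**Theorem 2.3** (Boundary at every density). *Suppose (2.1) holds, and let $c_*=(2M+1)^{-M}$.*

*(a) $\mathcal R_n\ge2\bar\Phi(\sigma(4)/2)-o(1)$. In particular, $\mathcal R_n\to1$ if $\sigma(4)\to0$.*

*(b) $\mathcal R_n\to0$ if $\sigma(c_*)\to\infty$.*

The tests in (b) need only the one-node posterior means and polynomially many arithmetic operations.

## 3 The Region of Impossibility Revisited

### 3.1 The $n^{-1/3}$ boundary

For a single layer, let
$$v=\mathrm{Cov}(\pi_1)\,b,\qquad \eta=[\mathcal C;v,v,h,\dots,h],\qquad \bar d=\sum_ip_id_i.$$
We always have $|\eta|\le C\mu^3$. Call the alternative *generic* if $|\eta|\ge c\mu^3$.

To explain the term, let $\mathcal P=1+\mu\mathcal B$ with $\mathcal B$ and $F$ fixed. Then $\eta/\mu^3$ converges to a polynomial in $\mathcal B$ and the first two moments of $F$. In Example 1 the limit is
$$\sum_kh_k^m\Big(h_k^{m-1}-\sum_lh_l^m\Big)^2,$$
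which vanishes only for equal community sizes.

**Theorem 3.1** (Generic boundary). *Consider one layer satisfying (2.1) and $\theta_{\max}\le C\theta_{\min}$. For fixed $\lambda>0$,*
$$\sigma^2(\lambda)=\lambda^3\tbinom m2N\bar d^{\,2}\eta^2+o(n\ell^3).$$
*Hence $\mathcal R_n\to1$ for every alternative with $n\ell^3\to0$, and $\mathcal R_n\to0$ for every generic alternative with $n\ell^3\to\infty$.*

The next two examples have constant $\theta$ and no mixed membership. They follow from (2.6) and the expansion (C.1) below.

**Example 2** *(the term $B$ can dominate)*. Take $m=2$ and $h=(1/6,1/3,1/2)'$. Let $\mathcal P_{12}=1+\mu$, $\mathcal P_{23}=1+\mu/3$ and $\mathcal P_{13}=\mathcal P_{kk}=1$. Here $b_1=b_2\ne b_3$, so $\hat\pi_i-h$ is a multiple of $t=(1/3,2/3,-1)'$. One finds $|t'\mathsf Ct|\asymp\mu^2$ and $\|\mathsf Ct\|\asymp\mu$. Thus $A\asymp n\ell^4/\kappa$ and $B\asymp n\ell^4$, and the boundary is $\ell\asymp n^{-1/4}$.

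**Example 3** *(layers cooperate)*. Take $h=(1/2,1/2)'$ and an order-2 layer as in Example 1. Add an order-3 layer with unit diagonal, $\mathcal P_{112}=1+\mu_3$ and $\mathcal P_{122}=1-\mu_3$. Let $\ell_2=n^{-0.1}$ and $\ell_3=n^{-0.4}$. Each layer alone has risk tending to 1. Together they have $A\ge cn\ell_2\ell_3^2\to\infty$ at any fixed $\lambda$, so the risk tends to 0. Thus no criterion that examines the layers separately can describe the boundary.

### 3.2 Unknown degree parameters

The tests above use the vector $\theta$ of the alternative. Let $\mathcal R_n(\rho)$ be the risk when the Type II error is instead maximized over $\theta\in[\rho,2\rho]^n$, where $\rho=\rho_n\le1/7$.

**Theorem 3.2** (Unknown $\theta$). *Consider one layer satisfying (2.1). If $n\ell^3/\kappa^2\to0$, then $\mathcal R_n(\rho)\to1$. If the alternative is generic and $n\ell^3/\kappa^2\to\infty$, then $\mathcal R_n(\rho)\to0$.*

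At bounded degree, not knowing $\theta$ leaves the rate unchanged. Testing with $\ell\to0$ remains possible whenever the average degree is $o(\sqrt n)$.

## 4 Conclusion

The hardest null for a given DCMM alternative is the mixture (2.3), and the risk is governed by (2.5). The quantity $\ell$ alone does not determine it.

Three cases are not covered here: the exact Bernoulli risk without (2.7), the exact risk when $\ell\asymp1$, and degree profiles in which one node carries a fixed fraction of $\|\theta\|^2$.

---

# Supplement

We pass to subsequences freely, and $\omega$ denotes a sequence tending to infinity sufficiently slowly. Condition (2.1) gives
$$\mu\to0,\quad\|p\|\to0,\quad N\|p\|^2\asymp\kappa,\quad \sum_id_i\le C\|d\|^2,\quad 1+\max_id_i=o(\|d\|).$$

Put $\phi(x)=x/\beta(x)$ and $\Delta(x_1,\dots,x_m)=[\mathcal C;\phi(x_1),\dots,\phi(x_m)]$. Let $U,U_1,U_2,\dots$ be iid bounded vectors whose law is given by
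$$\mathbb Eg(U)=\sum_ip_i\,\mathbb E\big[\beta(\hat\pi_i)g(\phi(\hat\pi_i))\big].$$
Then $\mathbb EU=h$, $\mathbb EUU'=\Sigma\succeq hh'$ and $\Sigma b=h$. For $K\times K$ matrices, define the symmetric multilinear form
$$\Psi(M_1,\dots,M_m)=\mathrm{tr}\big(M_1'\,\mathsf C(M_2\otimes\cdots\otimes M_m)\mathsf C'\big).$$

## A Proof of Theorem 2.1

Let $\mathbb P_1$ and $\mathbb P_0$ be the joint laws of $\Pi$ and the Poisson hypergraph under (1.1) and (2.3). Under $\mathbb P_0$, the tuple $e$ has intensity $N\prod_jp_{i_j}\beta(\pi_{i_j})$. Under $\mathbb P_1$, this is multiplied by $1+\Delta(\pi_e)$. Let $\Lambda$ be the likelihood ratio of the hypergraph alone.

Write $D=(D_{im})$ for the degrees, $L$ for the number of hyperedges in a layer, and $S=\sum_iD_i=mL$. Under every null, the conditional law given $D$ is the *configuration model* $P_D$. In each layer of this model, node $i$ has $D_i$ slots, and the slots are grouped uniformly at random into $m$-tuples.

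### A.1 Preliminary lemmas

**Lemma A.1.** *Group $S=mL$ slots uniformly at random into tuples $e_1,\dots,e_L$. Let $g:[S]^m\to[-\delta,\delta]$ be symmetric, with $\delta$ small enough in terms of $m$. Let $\bar g$ be the average of $g$, and $g_1(s)$ the average of $g(s,\cdot)$. Then*
$$\log\mathbb E\prod_l(1+g(e_l))=L\log(1+\bar g)-\frac{1+O(\delta)}2\sum_s(g_1(s)-\bar g)^2+O(\delta).$$

**Lemma A.2.** *Fix $A,B\ge0$. Suppose that, for every finite list of rationals $z_1,\dots,z_k$,*
$$\mathbb E\prod_aX_{n,z_a}\to\exp\sum_{a<a'}\big(Az_az_{a'}+Bz_a^2z_{a'}^2\big).$$
*Then $X_{n,1}$ converges in law to $\exp(T-s^2/2)$, where $s^2=A+B$ and $T\sim N(0,s^2)$.*

**Lemma A.3.** *The following statements hold, and they remain true if $\mathcal C$ is replaced by $t_n\mathcal C$ with $t_n\in[0,1]$.*

*(i) The laws of $(\Pi,D)$ under $\mathbb P_0$ and $\mathbb P_1$ are at total variation distance $o(1)$.*

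*(ii) If $\sigma\to s<\infty$, there are sets $\mathcal D_n$ with $\mathbb P_0(D\in\mathcal D_n)\to1$ such that $\log\Lambda\Rightarrow N(-s^2/2,s^2)$ under $P_D$, along every sequence $D\in\mathcal D_n$.*

### A.2 Main proof

Assume $\sigma\to s\in[0,\infty]$. If $s<\infty$, Lemma A.3 shows that the optimal sum of errors against (2.3) is
$$\mathbb E_0\min(1,\Lambda)\to2\bar\Phi(s/2).$$
This proves the lower bound and settles the case $s=0$.

For $s>0$, we claim that there are sets $\mathcal D_n$ such that, with $\mathcal E_n=\{D\in\mathcal D_n,\ \Lambda>1\}$ and any $\epsilon_n\to0$,
$$\mathbb P_1(\mathcal E_n^c)\to\bar\Phi(s/2),\qquad \sup_{D\in\mathcal D_n}P_D(\log\Lambda>-\epsilon_n)\to\bar\Phi(s/2).\tag{A.1}$$
Every null has conditional law $P_D$, so rejecting on $\mathcal E_n$ then proves the theorem.

For $s<\infty$, (A.1) follows from Lemma A.3. Here $\Lambda$ is uniformly integrable because its limit has mean one.

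Let $s=\infty$. Fix $s_0>0$ and choose $t\to0$ with $t^2A+t^4B=s_0^2$. Mark each hyperedge independently with probability $1-t$, and regroup the marked slots uniformly in each layer. This operation preserves $\mathbb P_0$.

Under $\mathbb P_1$, the marked and unmarked parts are independent given $\Pi$. Apply Lemma A.3(i) to the marked part. It shows that the output is within $o(1)$ in total variation of the model with $\mathcal C$ replaced by $t\mathcal C$. That model has $\sigma=s_0$. By data processing,
$$\limsup\mathbb E_0\min(1,\Lambda)\le2\bar\Phi(s_0/2).$$
As $s_0$ is arbitrary, $\mathbb E_0\min(1,\Lambda)\to0$. Take $\mathcal D_n=\{D:P_D(\log\Lambda>-1)\le1/\omega\}$. Markov's inequality and Lemma A.3(i) give (A.1). ∎

### A.3 Proof of Lemma A.1

First suppose $g_1\equiv0$. The Hoeffding decomposition writes $g$ as a sum of at most $2^m$ terms. Each is bounded by $2^m\delta$, depends on at least two arguments, and sums to zero in each of them. So $\prod_{l\le k}g(e_l)$ is a sum of at most $2^{mk}$ functions $f$ of $t$ distinct uniform slots, with $2k\le t\le mk$. Each $f$ sums to zero in every argument.

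The indicator that $s_1,\dots,s_t$ are distinct equals $\sum_\tau\mathrm{sgn}(\tau)1\{s\circ\tau=s\}$, where $\tau$ ranges over permutations of $[t]$. A permutation with a fixed point contributes zero when summed against $f$. The generating function for cycles of derangements therefore gives, for $0<z\le1/2$,
$$\Big|\sum_{\rm distinct}f\Big|\le\|f\|_\infty\,t!\,[z^t]\exp\Big(S\sum_{j\ge2}\frac{z^j}j\Big)\le\|f\|_\infty\,t!\,z^{-t}e^{Sz^2}.$$
Take $z=\frac12\sqrt{t/S}$ and divide by $S(S-1)\cdots(S-t+1)\ge(S/e)^t$. Since $t/S\le k/L$ and $t\ge2k$, we get $|\mathbb E\prod_{l\le k}g(e_l)|\le(C\delta k/L)^k$. Summing against $\binom Lk\le(eL/k)^k$ shows that the expectation in the lemma is $1+O(\delta)$.

In general, divide $1+g$ by $1+\bar g$, so that we may assume $\bar g=0$. Over mean-zero functions $\psi$ on the slots, minimize the coercive function
$$\mathcal J(\psi)=\log\mathrm{Ave}\big[(1+g(s_1,\dots,s_m))\,e^{\psi(s_1)+\dots+\psi(s_m)}\big].$$
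At a minimizer, the tensor $1+\tilde g=(1+g)e^{\sum_j\psi(s_j)-\mathcal J}$ satisfies $\tilde g_1\equiv0$. This equation forces $\|\psi\|_\infty=O(\delta)$, and hence $\tilde g=O(\delta)$. Each slot is used exactly once, so
$$\prod_l(1+g(e_l))=e^{L\mathcal J}\prod_l(1+\tilde g(e_l)).$$
For mean-zero $\psi=O(\delta)$, Taylor expansion gives
$$\mathcal J(\psi)=m\,\mathrm{Ave}(g_1\psi)+\tfrac m2(1+O(\delta))\,\mathrm{Ave}(\psi^2).$$
Applying this at the minimizer and at $-g_1$ yields $\min\mathcal J=-\frac m2(1+O(\delta))\mathrm{Ave}(g_1^2)$. The first case, applied to $\tilde g$, finishes the proof. ∎

### A.4 Proof of Lemma A.2

Any subsequential limit $(X_z)$, indexed by rational $z$, has the same mixed moments as
$$X_z^*=\exp\big(z\sqrt A\,Z_1+z^2\sqrt B\,Z_2-z^2A/2-z^4B/2\big),$$
where $Z_1,Z_2$ are independent standard normals. For rational $\epsilon$, put
$$\delta_1=\frac{X_\epsilon-X_{-\epsilon}}{2\epsilon},\qquad\delta_2=\frac{X_\epsilon+X_{-\epsilon}-2}{\epsilon^2},\qquad T_\epsilon(X)=\delta_1+\frac{\delta_2-\delta_1^2+A}2.$$
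As $\epsilon\to0$, $T_\epsilon(X^*)$ converges to $T^*=\sqrt AZ_1+\sqrt BZ_2$ in every $L^{2k}$. By equality of moments, $T_\epsilon(X)$ is Cauchy in every $L^{2k}$. Call its limit $T$. Then $(X_1,T)$ and $(X_1^*,T^*)$ have the same mixed moments. Hence $T\sim N(0,s^2)$, and
$$\mathbb E\Big(X_1-e^{-s^2/2}\sum_{j\le k}T^j/j!\Big)^2\to0\qquad(k\to\infty).$$
So $X_1=e^{T-s^2/2}$. ∎

### A.5 Proof of Lemma A.3

Of the tensor $\mathcal C$, we use only its symmetry and (2.2).

*Step 1: the null posterior is nearly a product.* Let $\mathbb Q$ be the law of $(\Pi,D)$ in $n$ independent experiments (2.4). Put $\nu_D=\bigotimes_i\nu_i$ and $\bar\beta=\sum_ip_i\beta(\pi_i)$. Given $\Pi$ and the degree totals, $D$ has the same multinomial law under $\mathbb P_0$ and $\mathbb Q$. Hence
$$\frac{d\mathbb P_0}{d\mathbb Q}(\Pi,D)=\prod_m\frac{\mathbb P\{\mathrm{Poi}(N\bar\beta^m)=L\}}{\mathbb P\{\mathrm{Poi}(mN\bar\beta)=mL\}}.$$
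We have $N\mathbb E(\bar\beta-1)^2\le C\ell$, and $L=N+O_P(\sqrt N)$ under $\mathbb P_0$. By Stirling's formula, the density is $O_P(1)$ under $\mathbb P_0$. So convergence in probability under $\mathbb Q$ implies the same under $\mathbb P_0$.

As a function of $\Pi$, the density is proportional to $e^{-\zeta}$, where
$$\zeta=\sum_mN\{\bar\beta^m-1-m(\bar\beta-1)\}\ge0.$$
Since $\mathbb E_{\mathbb Q}\int\zeta\,d\nu_D=\mathbb E\zeta\to0$, the $\mathbb P_0$-posterior of $\Pi$ is within $o_P(1)$ of $\nu_D$ in total variation.

*Step 2: approximating the likelihood ratio.* Let $f(y)=[\mathcal C;y,\dots,y]$. By (2.2), on bounded sets,
$$|f(y)|\le C\mu\|y-h\|^2,\qquad\|\nabla f(y)\|\le C\mu\|y-h\|.$$
For a membership array $x$, put $\bar\phi(x)=S^{-1}\sum_iD_i\phi(x_i)$. Let $\mathcal G_D$ be the set of $x$ with $\|\bar\phi(x)-h\|\le\omega\|p\|$ in every layer. We take $\mathcal G_D$ to be empty unless $N/2\le L\le2N$ in every layer. For fixed $z$, define
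$$\Upsilon_z(x)=\prod_m e^{-zLf(\bar\phi(x))}\prod_{l\le L}\big(1+z\Delta(x_{e_l})\big),\qquad \mathcal L_z=\int_{\mathcal G_D}\Upsilon_z\,d\nu_D.$$
On $\mathcal G_D$, the slot kernel $\Delta$ has average $f(\bar\phi)$ and first marginal $O(\mu\omega\|p\|)$. So Lemma A.1 gives $\mathbb E_{P_D}\Upsilon_z(x)=1+o(1)$, uniformly on $\mathcal G_D$.

Let $y=\sum_ip_i\pi_i/\bar\beta=h+O_P(\|p\|)$. The complete-data likelihood ratio is
$$Y=\frac{d\mathbb P_1}{d\mathbb P_0}=\Upsilon_1(\Pi)\exp\sum_m\big\{Lf(\bar\phi(\Pi))-N\bar\beta^mf(y)\big\}.$$
Under $\mathbb P_0$, given $\Pi$ and $L$, the vector $\bar\phi(\Pi)$ is an average of $mL$ bounded iid vectors with mean $y$. Hence $\Pi\in\mathcal G_D$ with probability tending to one. Also, each term in braces is
$$L\{f(\bar\phi)-f(y)\}+(L-N\bar\beta^m)f(y)=O_P(\sqrt N\mu\|p\|)=o_P(1).$$

Put $Y'=\Upsilon_1(\Pi)1\{\Pi\in\mathcal G_D\}$. There is an event determined by $(\Pi,D)$, of probability tending to one, on which $Y=(1+o(1))Y'$ and $\mathbb E_0[Y'\mid\Pi,D]=1+o(1)$. Since $\mathbb E_0Y=1$ and $\mathbb E_0Y'\le1+o(1)$, both variables have mass $o(1)$ off this event. Therefore $\mathbb E_0|Y-Y'|\to0$.

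Conditioning on $(\Pi,D)$ proves (i). Conditioning on the hypergraph and using Step 1 gives
$$\mathbb E_0|\Lambda-\mathcal L_1|\to0,\qquad \nu_D(\mathcal G_D)\to1\ \text{ in probability}.\tag{A.2}$$

*Step 3: typical degrees.* Now $\sigma$ is bounded, so $\|H\|\le C/\|d\|$ by (2.6). Let $u_i=\int\phi\,d\nu_i$. Adding one to $D_{im}$ tilts $\nu_i$ by $\beta_m$. Poisson size-biasing therefore gives
$$\sum_i\mathbb E_{\mathbb Q}[D_i\,g(u_i)]=mN\,\mathbb Eg(U).\tag{A.3}$$
For $j\ge2$, define
$$a_j=\mathbb E[\mathcal C;U_1,\dots,U_m]^j,\qquad k_j(x^1,\dots,x^j)=\mathbb E\prod_{a\le j}[\mathcal C;\phi(x^a),U_2,\dots,U_m].$$
Then $a_2=\mathrm{tr}(H\Sigma)$ and $k_2(x,y)=\phi(x)'H\phi(y)$. Also $|a_j|\le C\mu^{j-2}a_2$ and $|k_j|\le C\mu^{j-2}\|H\|$.

Put $r_i=\sum_mD_{im}/\|d_m\|$ and $y_i=D_iu_i'Hu_i\in[0,Cr_i]$. The following hold in probability under $\mathbb Q$, and hence under $\mathbb P_0$.

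1. $S/(mN)\to1$, $\sum_ir_i^2\le C$ and $\max_ir_i\to0$.
2. $N\mu^2\|S^{-1}\sum_iD_iu_i^{\otimes j}-\mathbb EU^{\otimes j}\|^2\to0$ for every $j$.
3. $\sum_iD_i(\int k_j\,d\nu_i^{\otimes j}-a_j)\to0$ for every $j\ge2$.
4. $\sum_i\int\{(\sum_mD_{im}k_{2,m})^2-\sum_mD_{im}k_{2,m}^2\}\,d\nu_i^{\otimes2}-2B\to0$.

Fact 1 follows from Chebyshev's inequality, $\sum_i\mathbb Er_i^2\le C$ and $\sum_i\mathbb Er_i^4\to0$. Fact 2 follows from (A.3) and $\sum_i\mathbb ED_i^2\le C\|d\|^2$.

The sum in Fact 3 is centered by (A.3). For $j\ge3$ its variance is $O(\mu^2)$. For $j=2$, use Fact 1 and
$$\sum_i\mathbb Ey_i^2\le\Big(\sum_i\mathbb Ey_i\Big)^{2/3}\Big(\sum_i\mathbb Ey_i^4\Big)^{1/3}\to0,$$
where $\sum_i\mathbb Ey_i=mNa_2=O(1)$.

In Fact 4, the summands are independent and $O(r_i^2)$, so the variance vanishes. The coefficient of $k_{2,m}k_{2,m'}$ is $D_{im}(D_{im'}-1\{m=m'\})$. Size-biasing replaces it by $d_{im}d_{im'}$, and changes the weights and $\nu_i$ by uniform factors $1+o(1)$. Since $k_2(x,y)=x'Hy+o(\|H\|)$, the mean of the sum is $2B+o(1)$.

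By a diagonal argument, choose $\mathcal D_n$ on which Facts 1–4 and the conditional version of (A.2) hold uniformly. Fix a sequence $D\in\mathcal D_n$, and assume that $A$ and $B$ converge.

*Step 4: moments.* Fix $z_1,\dots,z_k$, and draw $x^1,\dots,x^k$ independently from $\nu_D$. Expectations in this step refer to these draws. For $I\subset[k]$, put $\Delta_I(e)=\prod_{a\in I}\Delta(x_e^a)$ and $z_I=\prod_{a\in I}z_a$.

Apply Lemma A.1 in each layer to $g=\sum_{I\ne\emptyset}z_I\Delta_I$. It gives
$$\mathbb E_{P_D}\prod_a\mathcal L_{z_a}=\mathbb E\big[e^{V}1\{x^1,\dots,x^k\in\mathcal G_D\}\big],$$
$$V=\sum_m\Big\{\sum_{|I|\ge2}z_IL\bar\Delta_I-\frac{1+o(1)}2\sum_iD_i(g_1(i)-\bar g)^2+L\big(\log(1+\bar g)-\bar g\big)\Big\}+o(1).\tag{A.4}$$

For $|I|=j\ge2$, let
$$Z_I=S^{-1}\sum_iD_i\bigotimes_{a\in I}\phi(x_i^a)-\mathbb EU^{\otimes j}.$$
The average $\bar\Delta_I$ is a symmetric $m$-linear form, with coefficients $O(\mu^j)$, evaluated at $\mathbb EU^{\otimes j}+Z_I$. Expanding it to first order gives
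$$L\bar\Delta_I=La_j+\sum_iD_i\{k_j(x_i^I)-a_j\}+O(N\mu^2\|Z_I\|^2).$$
By Facts 1–3, this equals
$$1\{j=2\}Na_2+\sum_iD_i\{k_j(x_i^I)-\mathbb Ek_j(x_i^I)\}+O\big(N\mu^2\|Z_I-\mathbb EZ_I\|^2\big)+o(1).\tag{A.5}$$

By Hoeffding's inequality, the sum in (A.5) is sub-Gaussian with variance proxy $O(\mu^{2(j-2)})$. The entries of $Z_I-\mathbb EZ_I$ have variance proxy $O(\|p\|^2)$, and $N\mu^2\|p\|^2\to0$. The last two terms in braces in (A.4) are nonpositive. It follows that $e^V$ is bounded in $L^2$, and so is uniformly integrable.

Put $\xi_{im}=\sum_{a<a'}z_az_{a'}k_{2,m}(x_i^a,x_i^{a'})$. When all $x^a\in\mathcal G_D$,
$$g_1(i)=\xi_{im}+O\Big(\mu\omega\|p\|+\mu\|H\|+\mu^2\max_I\|Z_I\|\Big).$$
The squared error, multiplied by $N$, is $o_P(1)$. By (A.5), $N\bar g^2=o_P(1)$ as well. Hence
$$V=A\sum_{a<a'}z_az_{a'}+X-\tfrac12X'+o_P(1),$$
$$X=\sum_{i,m}D_{im}(\xi_{im}-\mathbb E\xi_{im}),\qquad X'=\sum_{i,m}D_{im}\xi_{im}^2.$$
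The summands are independent over $i$, and are $O(r_i)$ and $O(r_i^2)$ respectively. So $\log\mathbb Ee^X=\frac12\mathrm{Var}X+o(1)$ and $X'=\mathbb EX'+o_P(1)$.

Now expand $\mathrm{Var}X-\mathbb EX'$. By Fact 4, the second moments in which the same pair $\{a,a'\}$ appears twice contribute $2B\sum_{a<a'}z_a^2z_{a'}^2+o(1)$. In every other term, including the squared means, one argument of some $k_2$ is integrated on its own. By Cauchy–Schwarz, $D_i|\phi(x)'Hu_i|\le C(r_iy_i)^{1/2}$. These terms therefore total at most
$$C\sum_{i,m}r_i^{3/2}y_{im}^{1/2}\le C\Big(\sum_ir_i^3\Big)^{1/2}\Big(\sum_{i,m}y_{im}\Big)^{1/2}\to0.$$
Thus the variables $\mathcal L_z$ satisfy the hypothesis of Lemma A.2. With (A.2), this proves (ii). ∎

## B Proof of Theorems 2.2 and 2.3

### B.1 Preliminary lemmas

Write $\mathcal A_e$ for the hyperedge indicators. If $X$ is a sum of independent Bernoulli variables with weights in $[0,w]$, Chebyshev's inequality gives
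$$\mathbb EX\ge2t\ \Longrightarrow\ \mathbb P(X\le t)\le2w/t,\qquad \mathbb EX\le t/2\ \Longrightarrow\ \mathbb P(X\ge t)\le2w/t.\tag{B.1}$$

**Lemma B.1.** *Suppose $\mathcal Q_e=\theta_e(1+O(\mu))$. There is a randomized map, depending only on $\theta$, that takes independent $\mathrm{Poi}(4\mathcal Q_e)$ variables to within $o(1)$ in total variation of independent $\mathrm{Ber}(\mathcal Q_e)$ variables. Under (2.7), the factor 4 can be replaced by 1.*

For the next two lemmas, let $J=2M+1$. Assign the nodes independently and uniformly to $J$ classes $V_0,V_*,V_1,V_2,\dots,V_M,\tilde V_2,\dots,\tilde V_M$. The *pilot hyperedges* of $i\notin V_0$ are those consisting of $i$ and nodes of $V_0$.

**Lemma B.2.** *From the pilot hyperedges one can compute counts $(\tilde D_{im})_{i\notin V_0}$ with the following property. Under the alternative, their law, jointly with $\Pi$ and the classes, is within $o(1)$ in total variation of that of independent experiments (2.4) with $d_{im}$ replaced by $c_*d_{im}$.*

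Fix a layer. Attach a vector $w_f$ to each $f\in V_2\times\cdots\times V_m$, and define
$$R_i=\frac1N\sum_f\sum_{i'\in V_*}\sum_{f'}\mathcal A_{if}\mathcal A_{i'f'}(w_f-w_{f'}),\qquad i\in V_1.$$

**Lemma B.3.** *Suppose the $\mathcal A_{if}$ are independent, with means at most $a_ic_f$, where $\sum_fc_f=1$. Put $n_1=\sum_{i\in V_1\cup V_*}a_i$ and $\Xi=\sum_fc_fw_fw_f'$. Then*
$$\mathrm{Cov}(R)\preceq CN^{-2}(1+n_1)^2\,\mathrm{diag}(a_i\Xi).$$
*If the means equal $a_ic_f$, as under every null, then $\mathbb ER=0$.*

### B.2 Proof of Theorems 2.2 and 2.3(a)

Given $\Pi$, Lemma B.1 applies to both (1.1) and (2.3). So both lower bounds follow from Theorem 2.1 by data processing.

For the upper bound in Theorem 2.2, assume $\sigma\to s>0$. Define a distance between hypergraphs by charging $\mu_m$ for each order-$m$ hyperedge added or deleted. We use three facts.

* The function $\log\Lambda$ is $C$-Lipschitz. Indeed, $\Lambda$ is a ratio of two integrals over $\Pi$, and one hyperedge multiplies each integrand by $1+O(\mu_m)$.
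* If two hypergraphs at distance $\epsilon$ have degrees $D$ and $D'$, then $P_D$ and $P_{D'}$ can be coupled within distance $C\epsilon$. To add one hyperedge, append its slots one at a time, swapping each with a uniform position in the current list. This changes at most $m+1$ tuples.
* The Bernoulli and Poisson versions of a model with bounded $\mathcal P$ can be coupled to differ in $O(\|\theta\|^{2m}+\kappa)$ hyperedges per layer on average. The first term bounds $\sum_e\mathcal Q_e^2$, and the second accounts for tuples with a repeated node.

Let $\epsilon^2$ be the left side of (2.7). Reject if the data are within distance $\epsilon$ of $\mathcal E_n$ and every layer passes the checks
$$N/2\le L\le2N,\qquad\|D\|\le\omega\|d\|.$$
Under the alternative, the checks pass with probability tending to one. The coupling and (A.1) then bound the Type II error by $\bar\Phi(s/2)+o(1)$.

Consider a sequence of nulls that pass the checks with probability bounded away from zero. By (B.1), $\mathbb EL\asymp N$. Since $\theta^0_i\le1$, this gives $\|\theta^0\|_1\asymp\|\theta\|_1$ and $\mathbb ED_i\asymp\theta_i^0\|\theta\|_1^{m-1}$. Applying (B.1) to $\sum_i\theta_i^0D_i/\|\theta^0\|\le\|D\|$ gives $\|\theta^0\|\le C\omega\|\theta\|$.

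The coupled Poisson null is therefore at distance $O_P(\omega^{2M}\epsilon^2)=o_P(\epsilon)$ from the data. Up to probability $o(1)$, rejection puts it within $2\epsilon$ of $\mathcal E_n$. By the first two facts, the conditional probability of this, given its degrees, is at most
$$\sup_{D'\in\mathcal D_n}P_{D'}(\log\Lambda>-C\epsilon).$$
Now (A.1) finishes the proof. ∎

### B.3 Proof of Theorem 2.3(b)

Here $\hat\pi_i$, $\Sigma$ and $H$ refer to the experiments with intensities $c_*d_{im}$. Under the alternative, Lemma B.2 lets us assume that the pilot counts have exactly that law.

For a layer, put $\alpha=N\mathrm{tr}(H\Sigma)$ and $\tau=\|d\|\|H\|$. By (2.6), along subsequences some layer falls in one of two cases:

* Case 1: $\alpha/(1+\tau)\to\infty$.
* Case 2: $\tau\to\infty$ and $\alpha=O(\tau)$.

From the pilot counts, compute $u_i=\phi(\hat\pi_i)$ and $w_f=[\mathcal C;\cdot,u_{i_2},\dots,u_{i_m}]$. Define $\tilde R$ in the same way as $R$, using the classes $\tilde V_j$. Let
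$$T_1=\sum_{i\in V_1}u_i'R_i,\qquad T_2=\sum_{i\in V_1}R_i'\tilde R_i.$$
In the checks below, $i$ ranges over $V_1\cup V_*$. In Case 1, reject if $T_1>\alpha^{3/4}$ and
$$N/\omega\le\sum_{i,f}\mathcal A_{if}\le\omega N,\qquad\sum_{i,f}\mathcal A_{if}(u_i'w_f)^2\le\omega\alpha.\tag{B.2}$$
In Case 2, reject if $T_2>\tau^{3/2}$ and both families of classes pass the first check in (B.2) together with
$$\sum_{i,f}\mathcal A_{if}\|w_f\|^2\le\omega N\|H\|,\qquad\sum_i\Big(\sum_f\mathcal A_{if}\Big)^2\le\omega^2\|d\|^2.$$

*Type I error.* Condition on the classes and the pilot. The weights are bounded and the limits in the checks diverge. By (B.1), the checks fail with probability $1-o(1)$ unless $N/(2\omega)\le n_1\le2\omega N$ and the following bounds hold:

* in Case 1, $\sum_ia_iu_i'\Xi u_i\le2\omega\alpha$;
* in Case 2, $\mathrm{tr}\,\Xi\le4\omega^2\|H\|$ and $\|a\|\le2\omega\|d\|$.

For the last bound, apply (B.1) to $\sum_{i,f}a_i\mathcal A_{if}/\|a\|$. When the bounds hold, Lemma B.3 shows that the statistic is centered, with $\mathrm{Var}\,T_1\le C\omega^3\alpha$ or $\mathrm{Var}\,T_2\le C\omega^{10}\tau^2$. So the Type I error vanishes uniformly.

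*Type II error.* Condition also on $\Pi$. Lemma B.3 applies with $a_ic_f=C\theta_i\theta_f$, where $a_i\le Cd_i$. Since $\sum_ip_i\mathbb Eu_iu_i'\preceq C\Sigma$, Markov's inequality shows that the upper checks pass. The lower check passes by the law of large numbers. Markov's inequality also gives
$$\mathrm{Var}\,T_1=O_P(\alpha),\qquad\|\mathrm{Cov}(R)\|_F=O_P(\tau).\tag{B.3}$$

It remains to find the conditional means. For $j\in\{*,1,\dots,m\}$, let
$$\gamma_j=J\sum_{i\in V_j}p_i\pi_i=h+O_P(\|p\|),\qquad\Gamma_j=J\sum_{i\in V_j}p_iu_i\pi_i'=\Sigma+O_P(\|p\|).$$
Write $\gamma=\bigotimes_{j=2}^m\gamma_j$, $\Gamma=\bigotimes_{j=2}^m\Gamma_j$ and $\mathbf b=b^{\otimes(m-1)}$. Put
$$w_0=\frac{\mathsf C\Gamma\mathbf b}{\gamma'\mathbf b},\qquad\tilde H=\mathsf C\Gamma\mathsf C'-w_0(\mathsf C\gamma)',\qquad\tilde b=[\mathcal W;\cdot,\gamma_2,\dots,\gamma_m].$$
By (2.2) and $\Sigma b=h$, both $w_0$ and $\mathsf C\gamma$ are $O_P(\mu\|p\|)$. Also $\tilde b=b+O_P(\|p\|)$. Direct summation gives, with $c_1=(m-1)!J^{1-m}$,
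$$\sum_f\mathcal Q_{if}=c_1d_i\,\tilde b'\pi_i,\qquad\sum_f\mathcal Q_{if}(w_f-w_0)=c_1d_i\,\tilde H\pi_i.$$
Subtracting $w_0$ from every $w_f$ leaves $R$ unchanged. So the conditional mean of $R_i$ is
$$\bar R_i=c_2d_i\big\{(\tilde b'\gamma_*)\tilde H\pi_i-(\tilde b'\pi_i)\tilde H\gamma_*\big\},\qquad c_2=c_1^2m/J.\tag{B.4}$$

In Case 1, (B.4) gives, with $c_3=c_2m/J$,
$$\sum_iu_i'\bar R_i=c_3N\big\{(\tilde b'\gamma_*)\Psi(\Gamma_1,\dots,\Gamma_m)-\Psi(\Gamma_1\tilde b\gamma_*',\Gamma_2,\dots,\Gamma_m)\big\}+O_P(\ell).$$
Expand the two forms at $(\Sigma,\dots,\Sigma)$ and $(hh',\Sigma,\dots,\Sigma)$. Since $hh'\preceq\Sigma$, each partial gradient at these points lies between $0$ and $H$. The second derivatives are $O(\mu^2)$. The mean is therefore
$$c_3N\{\mathrm{tr}(H\Sigma)-h'Hh\}+o_P(\alpha)+O_P(\tau+\ell).$$
The Efron–Stein inequality for the centered variable $[\mathcal C;U_1,\dots,U_m]$ gives
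$$\mathrm{tr}(H\Sigma)\le m\{\mathrm{tr}(H\Sigma)-h'Hh\}.$$
With (B.3), we get $T_1\ge c\alpha$ with probability tending to one.

In Case 2, $\|Hh\|^2\le\|H\|\alpha/N=O(\|H\|^2\|p\|)$. Also $\tilde H-H=O_P(\mu^2\|p\|)=O_P(\|H\|\ell/\tau)$. So (B.4) becomes
$$\bar R_i=c_2d_i\{H\pi_i+o_P(\|H\|)\},$$
uniformly in $i$, and the same holds for $\tilde R$. By (2.1) and the law of large numbers, $\sum_{i\in V_1}d_i^2\|H\pi_i\|^2\asymp\tau^2$ with probability tending to one. Since $R$ and $\tilde R$ are conditionally independent, $T_2$ has mean of order $\tau^2$. By (B.3), its variance is $O_P(\tau^3)$. Hence $T_2\ge c\tau^2$ with probability tending to one. ∎

### B.4 Proof of Lemma B.1

Write $q=\theta_e\le1/9$ and $Q=\mathcal Q_e$. Split the count into two independent $\mathrm{Poi}(2Q)$ variables, and let $I_1,I_2$ indicate that they are positive. Each indicator has mean $s=1-e^{-2Q}$. Note that $Q=s\,g(s)$, where $g(s)=-\log(1-s)/(2s)$.

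Let $a_0+a_1s$ be the tangent to $g$ at $s_0=1-e^{-2q}\le2/9$. The power series of $g$ shows that $a_0,a_1\in[0,1/2]$. Output 1 with probability $a_0I_1+a_1I_1I_2$. The output has mean $Q+O(s(s-s_0)^2)=Q+O(\mu^2q^3)$. The squared Hellinger errors in a layer sum to $O(\mu^4\|\theta\|^{2m})=O(\ell^2)$.

Under (2.7), start from $\mathrm{Poi}(Q)$. Output 1 if the count is positive, and otherwise output 1 with probability $1-(1-q)e^q$. The mean is $Q+O(\mu q^2)$. The squared Hellinger errors sum to $O(\mu^2\|\theta\|^{2m})=o(1)$. ∎

### B.5 Proof of Lemma B.2

Condition on $\Pi$ and the classes, and fix a node $i$ and a layer. Replace each observed pilot hyperedge $e$ by an independent count with generating function $1+(e^{\theta_e(z-1)}-1)/\theta_e$, and add these counts.

Let $\lambda=\sum_e\mathcal Q_e$ and $q=\sum_e\theta_e^2$, with sums over all possible pilot hyperedges of $i$. With $u=z-1$, the total has generating function $e^{\lambda u}\mathcal F(u)$, where
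$$\mathcal F(u)=\prod_ef_e(\theta_eu),\qquad f_e(y)=(1-r)e^{-ry}+re^{(1-r)y},\qquad r=\mathcal Q_e/\theta_e=1+O(\mu).$$
We have $f_e(0)=1$, $f_e'(0)=0$ and $|f_e''(y)|\le C\mu e^{2|y|}$. So, for complex $y$ and small $\mu$,
$$|f_e(y)-1|\le C\mu|y|^2e^{2|y|}\le e^{|y|^2}-1.$$
It follows that $|\mathcal F(u)-1|\le C\mu q|u|^2\exp(2\sqrt q|u|+q|u|^2)$.

Write $\mathcal F=\sum_kc_ku^k$. By orthogonality of the Charlier polynomials, the $\chi^2$-divergence of the total from $\mathrm{Poi}(\lambda)$ is
$$\sum_{k\ge1}k!\,c_k^2/\lambda^k=\mathbb E\big|\mathcal F(Z/\sqrt\lambda)-1\big|^2,$$
where $Z$ is a standard complex normal. Since $q/\lambda\le\min(1/8,C\theta_i)$, this is $O(\mu^2\theta_i^2)$. The sum over $i$ is $O(\ell)$, so we may treat the totals as independent Poisson variables.

Apply the Efron–Stein inequality to the memberships in $V_0$. It gives, uniformly in $i$,
$$\lambda=t\,d_i\{\beta(\pi_i)+O_P(\mu\|p\|)\},\qquad t=\frac{(m-1)!}{\|\theta\|_1^{m-1}}\sum_{f\subset V_0,\,|f|=m-1}\theta_f.\tag{B.5}$$
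The factor $t$ is known and tends to $J^{1-m}>c_*$ in probability. Dropping the error in (B.5) costs $O_P(N\mu^2\|p\|^2)=o_P(1)$ in squared Hellinger distance. Thinning each total with probability $c_*/t$ completes the proof. ∎

### B.6 Proof of Lemma B.3

For fixed vectors $v_i$, write $N\sum_iv_i'R_i=\sum_{e,e'}\mathcal A_e\mathcal A_{e'}g_{ee'}$, where $g_{if,i'f'}=v_i'(w_f-w_{f'})$. This is a bilinear form in two independent families. Its variance is at most
$$\sum_{e,e'}\mathcal Q_e\mathcal Q_{e'}g_{ee'}^2+\sum_e\mathcal Q_e\Big(\sum_{e'}\mathcal Q_{e'}g_{ee'}\Big)^2+\sum_{e'}\mathcal Q_{e'}\Big(\sum_e\mathcal Q_eg_{ee'}\Big)^2.$$
By Cauchy–Schwarz, this is at most $(1+2n_1)\,4n_1\sum_ia_iv_i'\Xi v_i$. The last claim follows from $\sum_{f,f'}c_fc_{f'}(w_f-w_{f'})=0$. ∎

## C Proof of Theorems 3.1 and 3.2

In this section $d_i\asymp\kappa$, $N\asymp n\kappa$ and $\|p\|\asymp n^{-1/2}$.

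### C.1 Proof of Theorem 3.1

It suffices to treat $\lambda=1$. Up to a constant, the log-likelihood in (2.4) is
$$(D_i-d_i)(\beta(x)-1)+O(\mu^2D_i).$$
It is bounded by $\xi=C(\mu|D_i-d_i|+\mu^2D_i)$. Hence
$$\hat\pi_i=h+(D_i-d_i)v+O(\mu^2D_i+\xi^2).$$
The remainder has $L^2$ norm $O(\ell)$. Also $\mathbb E(D_i-d_i)^2=d_i(1+O(\ell))$ and $|\beta(\hat\pi_i)-1|\le C\mu\|\hat\pi_i-h\|$. Therefore
$$\mathrm{Cov}(\hat\pi_i)=d_ivv'+o(\ell),\qquad\Sigma-hh'=\mathrm{Cov}(U)=\bar d\,vv'+o(\ell).\tag{C.1}$$

Expand $A=N\Psi(\Sigma,\dots,\Sigma)$ around $hh'$. By (2.2), the terms with at most one factor $\Sigma-hh'$ vanish. So
$$A=\tbinom m2N\bar d^{\,2}\eta^2+o(N\mu^2\ell^2),\qquad N\mu^2\ell^2\asymp n\ell^3.$$
Similarly $\|H\|=O(\mu^2\ell)$, so $B=O(n\ell^4)$. The statements about $\mathcal R_n$ follow from Theorem 2.3. ∎

### C.2 Proof of Theorem 3.2

Note that $n\ell^3/\kappa^2\asymp N\mu^6$.

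*Lower bound.* Draw $\log(\theta_i/\rho)$ iid from a fixed density supported on $[0,\log2]$ whose square root is Lipschitz on $\mathbb R$. Let $\vartheta_i=\bar P^{1/m}\theta_i\beta(\pi_i)$. Under the null, draw $\theta^0$ with the law of $\vartheta$. Reveal this vector under both hypotheses.

Given $\vartheta$, the alternative has $\mathcal Q_e=\vartheta_e(1+\Delta(\pi_e))$, with independent memberships $\pi_i\sim F_i$. The conditional laws of $\log\vartheta_i$ given $\pi_i$ are translates of each other by $O(\mu)$. So the joint law of $(\vartheta_i,\pi_i)$ is at squared Hellinger distance $O(\mu^2)$ from the product of its marginals.

Thus $u_i=\int\phi\,dF_i$ satisfies $\mathbb E\|u_i-h\|^2=O(\mu^2)$. Also $\mathbb E[\vartheta_i(u_i-h)]=0$. With $\hat p_i=\vartheta_i/\|\vartheta\|_1$, it follows that
$$\sum_i\hat p_iu_iu_i'=hh'+O_P(\mu^2+n^{-1/2}).$$

Consider the Poisson model at four times the intensity. Given $\vartheta$,
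$$1+\chi^2=\mathbb E\exp\Big\{\frac{4\|\vartheta\|_1^m}{m!}\Psi(O,\dots,O)\Big\},\qquad O=\sum_i\hat p_i\phi(x_i)\phi(y_i)',$$
where $x_i,y_i\sim F_i$ independently. By (2.2), $|\Psi(O,\dots,O)|\le C\mu^2\|O-hh'\|^2$. So the exponent is at most
$$O_P(N\mu^6+\ell)+CN\mu^2\|O-\mathbb EO\|^2,$$
where the first term depends only on $\vartheta$. Hoeffding's inequality gives $\chi^2\to0$ in probability. Lemma B.1, with $\vartheta$ in place of $\theta$, transfers the bound to Bernoulli hypergraphs.

*Upper bound.* Use $(n\rho)^m$ in place of $N$. Let $u_i$ be the number of pilot hyperedges of $i$, divided by $N/n$. Take the scalar $w_f=u_{i_2}$. Reject if $|T_1|>\omega^2\sqrt N$, $\max_iu_i\le\log n$, and (B.2) holds with $\alpha=N$. As in Section B.3, (B.1) and Lemma B.3 show that the Type I error vanishes uniformly.

Fix any sequence $\theta\in[\rho,2\rho]^n$. Given $\Pi$ and the classes, the $u_i$ are independent and have bounded second moments. By the Markov and Chernoff inequalities, the checks pass with probability tending to one. Given the pilot as well, $T_1$ has variance $O_P(N)$.

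Let $\gamma_j\propto\sum_{i\in V_j}\theta_i\pi_i$ and $\gamma_j^u\propto\sum_{i\in V_j}\theta_iu_i\pi_i$, each scaled to have inner product 1 with $b$. By (B.5) and $\mathbb E[\beta(\pi_i)\pi_i]=h+v$,
$$\gamma_j=h+O_P(n^{-1/2}),\qquad\gamma_j^u=h+v+O(\mu^2)+O_P(n^{-1/2}).$$
Put $W(x,y)=[\mathcal W;x,y,\gamma_3,\dots,\gamma_m]$, $\delta_1=\gamma_1^u-\gamma_*$ and $\delta_2=\gamma_2^u-\gamma_2$. The conditional mean of $T_1$ is a factor of order $N$ times
$$W(\gamma_1^u,\gamma_2^u)W(\gamma_*,\gamma_2)-W(\gamma_1^u,\gamma_2)W(\gamma_*,\gamma_2^u)=W(\delta_1,\delta_2)W(\gamma_*,\gamma_2)-W(\delta_1,\gamma_2)W(\gamma_*,\delta_2).$$

Since $N\mu^6\asymp n\ell\mu^4\to\infty$, we have $\mu\sqrt n\to\infty$, and so $\delta_j=v+o_P(\mu)$. Since $b'\delta_j=0$, we may replace $\mathcal W$ by $\mathcal C$ in every factor containing a $\delta_j$. The display therefore equals $\eta+o_P(\mu^3)$. For a generic alternative, $|T_1|\ge cN\mu^3\gg\omega^2\sqrt N$ with probability tending to one. ∎
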